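# When Does Empowerment Ignore Noise? A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastankhah, Broderick and Eysenbach (2026) state that discounted empowerment always has a maximizer whose policies ignore control-irrelevant noise. We look for a simple proof of this theorem and find that **it is false as stated**. In a small example, skills that read the noise obtain 0.9 bit, while skills that ignore it obtain less than 0.002 bit. We then prove a corrected theorem using the chain rule and a short occupancy calculation. The original conclusion holds whenever the noise kernel satisfies $K^2=K$, and no weaker condition on the kernel alone suffices. The same method handles arbitrary noise in episodic problems and, with time-dependent policies, for $n$-step empowerment.

## 1 Introduction

An agent that maximizes empowerment seeks skills that can be told apart by their outcomes. It is natural to expect that such an agent has no use for a feature that it cannot influence and that influences nothing else. The main theorem of Bastankhah et al. (2026, Theorem 5.4) formalizes this expectation, and their guarantee of noise-invariant representations rests on it. Our question is: *what is the simplest argument for this invariance, and how far does it reach?*

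The theorem cannot be proved in its stated generality. Discounted empowerment observes the state at a hidden random time. Noise can serve as a clock that the policy and the observer both read, and then reading it pays.

Understanding this failure leads to a short proof of what is true. The original argument conditions on the final value of the noise, which couples the hidden time to the earlier actions. We condition on a function of the noise path, which is independent of both the skill and the time. The argument needs no graphical models, no policy averaged over a noise posterior, and no outside theorem about occupancy measures.

We make three contributions:

1. We give a counterexample to the theorem and to its corollary on representations, and we locate the step of the original proof that fails (Section 4.1).
2. We give a short, self-contained proof of invariance for idempotent noise, for episodic dynamics, and for an observed horizon. It also bounds the cost of ignoring arbitrary noise (Section 4.2).
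3. We show that the original statement fails for *every* non-idempotent noise kernel. The short proof therefore covers every kernel for which the statement is true (Section 4.3).

## 2 Related Works

**Exogenous noise in reinforcement learning.** For reward maximization and state reaching, it is known that policies may ignore exogenous variables (Dietterich et al., 2018; Efroni et al., 2022a). Under such policies the two state components are independent at each *fixed* time, whereas policies that read the noise can couple them (Efroni et al., 2022a,b). Our counterexample uses this coupling to carry information. It is close in spirit to the work of Levine et al. (2024), who use periodic dynamics to refute a guarantee for multistep inverse models, and who note that the split into controllable and exogenous parts need not be unique.

**Empowerment and skill learning.** Empowerment is due to Klyubin et al. (2005). Eysenbach et al. (2022) show that optimal skills are vertices of the occupancy polytope, an idea we reuse in Appendix C, and Ji et al. (2026) develop this geometry further. Levy et al. (2025) study $n$-step empowerment and temporally uncorrelated features. The only argument we know for general Markov noise is that of Bastankhah et al. (2026). We keep their overall plan of comparing each skill with a stationary policy of the noise-free problem.

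**Classical tools.** Lemma A.1 is the standard reduction to stationary policies (Puterman, 1994, Section 6.9; Altman, 1999, Theorem 3.1). The structure of idempotent chains goes back to Doob (1942) and Blackwell (1942). We reprove the little we need of both. Fixing shared randomness at a favorable value is a standard derandomization step.

## 3 Preliminaries

We consider a finite Markov decision process (MDP) with states $s=(x,e)$ and transitions
$$p(x',e'\mid x,e,a)=P(x'\mid x,a)\,K(e'\mid e).$$
We call $e$ the *noise*. This is Definition 5.3 of Bastankhah et al. (2026). They further split $x=(y,w)$ with $w$ uncontrollable, but every $P$ arises by taking $w$ constant. A policy is *$e$-invariant* if it does not depend on $e$. Policies may be randomized, and they are stationary unless we say otherwise.

**Empowerment.** Fix $s_0=(x_0,e_0)$ and $\gamma\in(0,1)$. A random skill $Z$ selects a policy $\pi_Z$. An independent time $T$ has $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$, and the outcome is $S^+=(X^+,E^+)=(X_T,E_T)$. Its law $d^\pi$ under a policy $\pi$ is the *occupancy* of $\pi$. Empowerment is
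$$\mathrm{Emp}(s_0)=\max_{p(z)} I(Z;S^+).$$
Let $C(x_0)$ be the same quantity for the *noise-free MDP*, which has state $x$ and kernel $P$. All maxima in this paper are attained, because policies form a compact metric space and the objectives are weakly continuous in the skill distribution.

The statement under study is the following.

> **Invariance claim** (Bastankhah et al., 2026, Theorem 5.4). For all $P$, $K$ and $s_0$, some skill distribution attaining $\mathrm{Emp}(s_0)$ is supported on $e$-invariant policies.

## 4 Theoretical Results

Section 4.1 refutes the claim, Section 4.2 gives the corrected theorem, and Section 4.3 shows that its condition on the noise is necessary.

### 4.1 Failure of invariance for general noise

Fix $m\ge2$ and let the actions be the elements of $\mathbb Z_m$. Let $x\in\{o,o'\}\cup\mathbb Z_m$, $e\in\{*\}\cup\mathbb Z_m$ and $s_0=(o,*)$.

- The component $x$ moves from $o$ to $o'$. From $o'$, action $a$ leads to $x=a$. After that, $x$ increases by one at each step.
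- The noise moves from $*$ to a uniform element of $\mathbb Z_m$. After that, it increases by one at each step.

**Proposition 4.1.** *In this MDP, for every $\gamma\in(0,1)$,*
$$\mathrm{Emp}(s_0)=\gamma\log m,\qquad \max_{e\text{-invariant skills}}I(Z;S^+)=\gamma\bigl(\log m-H(T\bmod m)\bigr).$$
*The second value is unchanged if the skills may use the time and the whole history of $x$ and $a$. A strict gap persists for nearby noise kernels with all entries positive.*

Proof in Appendix B.

For $m=2$ and $\gamma=0.9$, the two values are $0.9$ and about $0.0018$ bit. As $\gamma\to1$ they tend to $\log m$ and $0$.

**Intuition.** Think of $x$ and $e$ as two hands turning at the same speed. The agent sets the first hand once. Seen at an unknown time, that hand says little about the skill. The angle between the hands never changes, so it can record the skill perfectly. To choose the angle, the agent must look at $e$.

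**Where the original proof fails.** Step 1 in Appendix E of Bastankhah et al. (2026) identifies the law of $X^+$ given $E^+=e^*$ with the occupancy of an $e$-invariant policy. Under the optimal skills above, conditioning on $E^+=e^*$ and $Z=z$ leaves only one possible position of $X^+$ on the cycle. No policy has such an occupancy, since every trajectory goes around the cycle.

**Implication for representations.** In these examples, the posterior of every optimal skill distribution depends on $e^+$ (Appendix B). No sufficient backward representation can discard the noise, even when the noise is irreducible. So their Corollary 5.6 also needs a further hypothesis.

### 4.2 Invariance by conditioning on the noise path

**Definition 4.2.** The noise is *idempotent* if $K^2=K$. The dynamics are *episodic* from $x_0$ if there is an $n$ such that, under every policy, $\min(t,n)$ is a fixed function of $X_t$, and $X_t=X_n$ for all $t\ge n$.

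Idempotent noise includes i.i.d. noise, a static background, and i.i.d. noise whose law depends on a static background.

**Theorem 4.3.** *Let $p^*$ attain $C(x_0)$, and regard it as a distribution on stationary $e$-invariant policies of the full MDP.*

*(a) For all $P$ and $K$,*
$$C(x_0)\le I_{p^*}(Z;S^+)\le\mathrm{Emp}(s_0)\le C(x_0)+I(E_{T-1};E_T).$$

*(b) If the noise is idempotent, then $\mathrm{Emp}(s_0)=C(x_0)$ and $p^*$ attains it, for every $P$.*

*(c) If the dynamics are episodic, the same conclusion holds for every $K$.*

Proof in Appendix A.

**Proof sketch.** Let $U$ be any function of the noise path. It is independent of $Z$, so the chain rule gives
$$I(Z;S^+)\le I(Z;X^+\mid U)+I(Z;E^+\mid X^+,U).$$
Given $U$, each skill is just a way of controlling the noise-free MDP, so the first term is at most $C(x_0)$. The three parts come from three choices of $U$: a constant, the row $K(\cdot\mid E_1)$, and the entire path.

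In Proposition 4.1, $I(E_{T-1};E_T)=\gamma\log m$. The upper bound in (a) is therefore asymptotically tight as $\gamma\to1$.

**Corollary 4.4.** *In cases (b) and (c), the skill posterior under $p^*$ depends only on $(x_0,x^+)$ at every outcome of positive probability. Forward and backward representations may therefore both discard $e$.*

If the observer is told the time, no assumption on $P$ or $K$ is needed.

**Theorem 4.5.** *Let skills be time-dependent policies $\pi_{z,t}(a\mid x,e)$, and let $T$ be any independent positive integer-valued time. For all $P$, $K$ and $s_0$, the objective $I(Z;S_T\mid T)$ has a maximizer supported on $e$-invariant policies. In particular, this holds for the $n$-step objective $I(Z;S_n)$.*

Proof in Appendix A. Appendix B shows that time dependence cannot be dropped.

### 4.3 Necessity of idempotence

The example of Section 4.1 might suggest that only nearly periodic noise causes trouble. In fact any departure from idempotence does.

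**Theorem 4.6.** *Let $\gamma\in(0,1)$ and $K^2\ne K$. There are dynamics $P$ with six states and four actions, and an initial state, such that every empowerment-maximizing skill distribution gives probability zero to the $e$-invariant policies.*

Proof in Appendix C.

**Implication.** For a given noise kernel $K$, the invariance claim holds for all $P$ and $s_0$ **if and only if $K^2=K$**. Every row of an idempotent kernel is a stationary distribution. For irreducible noise, the condition therefore says that the noise is i.i.d.

**Intuition.** If $K^2\ne K$, then for some $e_0$ the noise looks different at times 1 and 2. We build dynamics that display the skill's bit at time 1 and its opposite at time 2, so the observer must consult the noise. The agent's best action then changes from one step to the next, and a stationary policy can act on this change only through $e$.

## 5 Conclusion

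Noise never enlarges the set of achievable laws of $X^+$. It can raise empowerment only by helping the observer interpret $X^+$. One chain-rule inequality separates these two effects, and it proves invariance for every noise kernel that admits a general guarantee.

**Limitations.** We treat finite MDPs. Our characterization ranges over all dynamics and initial states, and does not classify individual triples $(P,K,s_0)$. We prove no positive result for the extension in which $w$ also drives $e$, although our counterexamples are special cases of it. Our results concern exact maximizers and do not contradict the experiments of Bastankhah et al. (2026).

## Appendix A: Proofs of the Invariance Results

**Lemma A.1.** *Let $(X_t,A_t)_{t\ge0}$ be any process, independent of the geometric time $T$, with $X_0=x_0$ and $\Pr(X_{t+1}=x'\mid X_t,A_t)=P(x'\mid X_t,A_t)$. Then the law of $X_T$ is the occupancy of a stationary policy for $P$.*

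*Proof.* Set $\bar\pi(a\mid x)=\Pr(A_{T-1}=a\mid X_{T-1}=x)$, chosen arbitrarily where undefined, and let $Q$ be its transition matrix. Let the row vectors $\mu$ and $d$ be the laws of $X_{T-1}$ and $X_T$. Then $d=\mu Q$. Since $T$ is geometric, $\mu=(1-\gamma)\delta_{x_0}+\gamma d$. Iterating these equations gives $d=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\delta_{x_0}Q^t=d^{\bar\pi}$. ∎

**Proof of Theorem 4.3.** Under $p^*$ we have $I(Z;S^+)\ge I(Z;X^+)=C(x_0)$. It remains to bound an arbitrary skill distribution from above.

The noise is autonomous, so we may draw its whole path $\mathbf E=(E_t)_{t\ge0}$ first, independently of $(Z,T)$, and then run $(X_t,A_t)$. Let $U$ be a function of $\mathbf E$. Given $U=u$ and $Z=z$, the process $(X_t,A_t)$ satisfies the hypotheses of Lemma A.1, so the law of $X^+$ is a noise-free occupancy. Hence $I(Z;X^+\mid U)\le C(x_0)$. Since $U$ is independent of $Z$,
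$$I(Z;S^+)\le I(Z;S^+\mid U)\le C(x_0)+I(Z;E^+\mid X^+,U).\tag{1}$$

*(a)* Take $U$ constant. Given $(Z,X_T,E_{T-1})$, the law of $E_T$ is $K(\cdot\mid E_{T-1})$. By data processing, the last term of (1) is at most $I(Z,X_T;E_T)\le I(E_{T-1};E_T)$.

*(b)* Take $U=K(\cdot\mid E_1)$. Since $K^2=K$, all $E_t$ with $t\ge1$ have the same law, and each function $h=K(e'\mid\cdot)$ satisfies $\mathbb E[h(E_{t+1})\mid E_t]=h(E_t)$. So for $t\ge1$,
$$\mathbb E\bigl[(h(E_{t+1})-h(E_t))^2\bigr]=\mathbb E\bigl[h(E_{t+1})^2\bigr]-\mathbb E\bigl[h(E_t)^2\bigr]=0.$$
Thus $K(\cdot\mid E_t)=U$ almost surely for all $t\ge1$. For $t\ge2$, it follows that the law of $E_t$ given $(Z,X_t,U)$ is $U$. This also holds for $t=1$, because $(E_1,U)$ is independent of $(Z,X_1)$ and has the same law as $(E_2,K(\cdot\mid E_2))=(E_2,U)$. Hence the law of $E^+$ given $(Z,X^+,U)$ is $U$, and the last term of (1) vanishes.

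*(c)* Take $U=\mathbf E$ and put $\tau=\min(T,n)$. Then $X^+=X_\tau$ determines $\tau$. Given $\tau$, the time $T$ is independent of $(Z,\mathbf E,X_\tau)$. As $E^+$ is a function of $(T,\mathbf E)$, the last term of (1) is at most $I(Z;T\mid X^+,\mathbf E)=0$. ∎

**Proof of Corollary 4.4.** Under $p^*$ we have $I(Z;S^+)=C(x_0)=I(Z;X^+)$, so $I(Z;E^+\mid X^+)=0$. The posterior thus equals the posterior of the noise-free MDP, which involves neither $e_0$ nor $e^+$. ∎

**Proof of Theorem 4.5.** Take an optimal skill distribution. The variables $Z,T,\mathbf E$ are independent, and $E_T$ is a function of $(T,\mathbf E)$. Therefore
$$I(Z;S_T\mid T)\le I(Z;X_T,\mathbf E\mid T)=I(Z;X_T\mid T,\mathbf E).$$
The right side is an average over noise paths, so some path $\mathbf e=(e_t)$ gives at least this value. Keep the law of $Z$ and use the $e$-invariant policies $\pi'_{z,t}(a\mid x)=\pi_{z,t}(a\mid x,e_t)$. They reproduce the law of $(Z,T,X_T)$ given $\mathbf E=\mathbf e$. Their objective is at least $I(Z;X_T\mid T,\mathbf E=\mathbf e)$, so they are optimal. ∎

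## Appendix B: Proofs for the Counterexamples

**Proof of Proposition 4.1.** The outcome reveals whether $T=1$, and on that event it is independent of $Z$. So $I(Z;S^+)$ is $\gamma$ times the mutual information conditional on the event $T\ge2$. Condition on this event. Then, in $\mathbb Z_m$,
$$X^+=A_1+T-2,\qquad E^+=E_1+T-1.$$

For arbitrary skills, $E^+$ is independent of $Z$, so the information equals $I(Z;X^+\mid E^+)\le\log m$. Let $Z$ be uniform on $\mathbb Z_m$, and let skill $z$ play $e+1+z$ at $(o',e)$. Then $X^+-E^+=Z$, which attains $\log m$.

For skills that never read the noise, $E_1$ is uniform and independent of $(Z,A_1,T)$. Hence $E^+$ is independent of $(Z,X^+)$, and the information equals
$$H(X^+)-H(X^+\mid Z)\le\log m-H(X^+\mid Z,A_1).$$
Given $T\ge2$, the variable $T-1$ has the unconditional law of $T$. The last entropy is therefore the unconditional $H(T\bmod m)$, which is positive. Equality holds when $A_1=Z$ is uniform.

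Finally, replace $K$ by $(1-\varepsilon)K+\varepsilon\,\mathrm{Unif}$. Under any policy, the old and new processes can be coupled to agree through time $T$, except with probability at most $\varepsilon\,\mathbb E[T]=\varepsilon/(1-\gamma)$. Entropy is uniformly continuous on the simplex. So $I(Z;S^+)=H(\mathbb E\,d^{\pi_Z})-\mathbb E\,H(d^{\pi_Z})$ changes by $o(1)$ as $\varepsilon\to0$, uniformly over skill distributions. The gap persists for small $\varepsilon>0$. ∎

**Dependence of the posterior on the noise.** Suppose that, in one of these examples, an optimal posterior did not depend on $e^+$. Then $I(Z;E^+\mid X^+)=0$, and (1) with constant $U$ would give $\mathrm{Emp}(s_0)\le C(x_0)$. Invariant skills achieve at least $C(x_0)$, which contradicts the gap.

**Time dependence in Theorem 4.5.** Let $x\in\{0,1,2\}$ start at $0$, where the agent may stay or move to $1$. State $1$ leads to the absorbing state $2$. Let $E_t=t\bmod2$ and $n=2$. Stationary policies that read $e$ can force each value of $X_2$, and so obtain $\log3$. A stationary invariant policy that moves with probability $r$ has $\Pr(X_2=1)=r(1-r)\le1/4$. Any distribution over such policies has $I(Z;S_2)\le H(X_2)<\log3$.

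## Appendix C: Proof That Idempotence Is Necessary

**Proof of Theorem 4.6.** Choose $e_0$ such that $\nu_1=K(\cdot\mid e_0)$ and $\nu_2=K^2(\cdot\mid e_0)$ differ. The values of $x$ are $o,+,-,v_+,v_-,\dagger$, and $x_0=o$. Under every action, $v_\pm\to\pm\to\dagger\to\dagger$. Actions are pairs of signs $(a,b)$, and they act at $o$ as follows:

| Next state | $a$ | $v_{-a}$ | $b$ | $-b$ | $o$ | $\dagger$ |
|---|---|---|---|---|---|---|
| Probability | $\gamma/4$ | $1/4$ | $2\eta$ | $\eta$ | $\eta$ | the remainder |

Probabilities add when destinations coincide. We choose $\eta\in(0,1/8]$ in Step 3.

**Step 1: Optimal skills minimize entropy.** Flipping all signs in states and actions preserves $P$. Write $\tilde d$ for the mirror image of an occupancy $d$. The transition probabilities between the classes $\{o\}$, $\{+,-\}$, $\{v_+,v_-\}$ and $\{\dagger\}$ do not depend on the action. So $q=(d+\tilde d)/2$ is the same for every policy and every mixture of policies, and $H(d)\le H(q)$ by concavity. With $H_{\min}=\min_\pi H(d^\pi)$,
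$$I(Z;S^+)=H(\mathbb E\,d^{\pi_Z})-\mathbb E\,H(d^{\pi_Z})\le H(q)-H_{\min}.$$
An entropy minimizer and its mirror image, equally weighted, attain this bound. Hence under any optimal skill distribution, almost every skill has entropy $H_{\min}$.

By Lemma A.1 applied to the full MDP, time-dependent policies also have entropy at least $H_{\min}$. It therefore suffices to find, for each stationary $e$-invariant $\pi$, a time-dependent policy with smaller entropy.

**Step 2: Policies that randomize at $o$.** The occupancy $d^\pi$ is the average, with weights $\pi(a,b\mid o)$, of the four occupancies obtained by playing $(a,b)$ at time $0$ and following $\pi$ afterwards. These four are distinct: the masses at $v_\pm$ determine $a$, and then the masses at $\pm$ determine $b$. If $\pi$ randomizes at $o$, strict concavity shows that one of the four has smaller entropy than $d^\pi$.

**Step 3: Policies that are deterministic at $o$.** By symmetry we may assume that $\pi$ always plays $(+,b)$. Let $d=d^\pi$. Whenever $\nu_1(e)+\nu_2(e)>0$, both $d(+,e)$ and $d(-,e)$ are positive. For such $e$, put
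$$g(e)=\log\frac{d(+,e)}{d(-,e)}.$$
As $\eta\to0$, we have $d(+,e)\to c\,\nu_1(e)$ and $d(-,e)\to c\,\nu_2(e)$, where $c=\gamma(1-\gamma)/4$. Thus
$$\sum_e\nu_1(e)g(e)\to D_{\mathrm{KL}}(\nu_1\|\nu_2)>0,\qquad \sum_e\nu_2(e)g(e)\to-D_{\mathrm{KL}}(\nu_2\|\nu_1)<0,$$
where the limits may be infinite. Fix $\eta$ so small that the first sum is positive and the second is negative, for both values of $b$. Now change $\pi$ at a single time.

- If $b=-$, play $(+,+)$ at time $0$. For each $e$, this moves mass $(1-\gamma)\eta\,\nu_1(e)$ from $(-,e)$ to $(+,e)$.
- If $b=+$, play $(+,-)$ at time $1$. For each $e$, this moves mass $(1-\gamma)\gamma\eta^2\,\nu_2(e)$ from $(+,e)$ to $(-,e)$.

No other mass moves, because both $+$ and $-$ lead to $\dagger$. In either case, the new occupancy $d'$ is supported within the support of $d$ and satisfies $\sum_s(d'(s)-d(s))\log d(s)>0$. By Gibbs' inequality,
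$$H(d')\le-\sum_s d'(s)\log d(s)<H(d).$$
So no $e$-invariant policy attains $H_{\min}$, and Step 1 completes the proof. ∎
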